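# Doubly Exponential Waiting Times Beyond the Nash Equilibrium Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asymmetric Cyclic Matching Pennies is a standard example of learning beating equilibrium. With three players, the replicator dynamics approaches the optimal social welfare, while the unique Nash equilibrium can be arbitrarily worse. This is a statement about the limit. How long do the players have to wait?

We study this question on a ring of $n$ players who start from independent random mixed strategies. The expected welfare passes that of the mixed equilibrium in a time independent of $n$, and then almost stalls. The fraction of the optimum still missing at time $t$ lies between $(\ln\ln t)^{-C}$ and $C/\ln\ln t$. With overwhelming probability, the players stay away from the optimum until time $\exp(\exp(n^c))$, whereas random best-response dynamics reaches it in $O(n^2)$ moves. The lower bound uses one fixed $2\times2$ payoff matrix and no specially chosen starting point.

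**Keywords:** Replicator Equation, Social Welfare, Convergence Time, Coarsening

## 1 Introduction

Kleinberg, Ligett, Piliouras and Tardos [10] argued that selfish behavior should be judged by the outcomes of learning. In their three-player example, best-response dynamics and the replicator dynamics both lead to the optimal welfare, far above that of the only equilibrium. They took this agreement as evidence that the good outcome is a robust prediction.

One objection to Nash equilibrium is that players may need too long to find it. We apply the same test to the outcome of learning, in the same game on a longer cycle. Under this test the two dynamics differ by two exponentials.

### 1) Game definition and results summary

There are $n$ players on a directed ring, with the payoffs of Figure 1. The parameter $M\ge1$ is fixed.

| player $i$ \ player $i-1$ | H | T |
|---|---|---|
| H | 0 | 1 |
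| T | $M$ | 0 |

*Figure 1: Payoffs of player $i$.*

The optimal social welfare is $OPT=(M+1)\lfloor n/2\rfloor$. Playing H with probability $1/(M+1)$ is a Nash equilibrium, with welfare $nM/(M+1)$. For odd $n$ it is the only one. If $x_i$ is the probability that player $i$ plays H, the replicator dynamics is
$$\dot x_i=x_i(1-x_i)\big(1-(M+1)x_{i-1}\big).$$

We assume that the $x_i(0)$ are independent and have a common bounded density, supported in a compact subinterval of $(0,1)$. For example, they may be small random perturbations of $1/2$ or of the equilibrium. Let $SW(t)$ be the welfare at time $t$, and let $\mathrm{gap}(t)=1-SW(t)/OPT$.

**Theorem 1.1.** *There are constants $c,C,t_0>0$, depending only on $M$ and the initial density, such that the following hold whenever $t_0\le t\le\exp(\exp(n^c))$.*

*(a) $\mathbb E\,\mathrm{gap}(t)\le C/\ln\ln t$.*

*(b) With probability at least $1-e^{-\sqrt n}$, we have $\mathrm{gap}(t')\ge(\ln\ln t)^{-C}$ for all $t'\le t$.*

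So once $n$ exceeds a polynomial in $1/\varepsilon$, reaching a $1-\varepsilon$ fraction of the optimum takes time $\exp(\exp(\varepsilon^{-\Theta(1)}))$. After decreasing $c$, part (b) also says that the gap stays above $n^{-1/2}$ until time $\exp(\exp(n^c))$.

Call player $i$ a *defect* if $x_i$ and $x_{i-1}$ lie on the same side of $1/(M+1)$. When the players alternate sides all around the ring, each moves monotonically toward an optimal pure profile.

**Theorem 1.2.** *(a) For even $n$, Theorem 1.1(a) holds for all $t\ge t_0$, and the probability that a defect remains at time $t$ is at most $Cn/\ln\ln t$.*

*(b) For no $\varepsilon>0$ can $\ln\ln t$ be replaced by $(\ln\ln t)^{1+\varepsilon}$ in Theorem 1.1(a).*

Informally, the two exponentials arise as follows. Defects travel forward and annihilate in pairs. Before a defect can pass a player, she must work off the evidence she has accumulated, so each step multiplies the elapsed time by a constant factor. Two defects at distance $L$ have speeds that differ by $e^{-\Theta(L)}$, so they need $e^{\Theta(L)}$ steps to meet.

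The difficulty is the random start. Its defect-free runs have length $O(\ln n)$, which accounts for only one exponential. We must show that the dynamics itself builds much longer runs, and that distant parts of the ring fail to coordinate while this happens.

### 2) Related work: Learning in cyclic games

The case $n=3$, $M=1$ is Jordan's game [9], whose replicator dynamics was analyzed by Gaunersdorfer and Hofbauer [5]. The paper [10] treats $n=3$ and $M\ge7$. For two-strategy rings of any length, Czechowski and Piliouras [4] prove a Poincaré–Bendixson property. They also give conditions under which time-average welfare is at least that of the worst equilibrium. Biggar and Papadimitriou [2] show that sink equilibria which are cycles, such as the best-response cycle of an odd ring, are attractors of the replicator dynamics. None of these results bounds the time needed to get near the optimum.

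### 3) Related work: Slow convergence

The closest lower bounds are those of Anagnostides, Panageas, Patris and Sandholm [1], for discrete-time learning in potential games. They prove a singly exponential bound for follow-the-regularized-leader. They also prove a doubly exponential bound for fictitious play, using a game that encodes an exponentially long path, a designated starting point, and accuracy $2^{-n}$. Our game is not a potential game, and our time is continuous. We know of no earlier doubly exponential bound for no-regret learning from a random start with a fixed payoff matrix.

Exponentially weak interaction between defects is familiar from the Allen–Cahn equation [3], where it is the basis of logarithmic coarsening laws [12]. Horikawa and Kitajima [8] used a kinematic model of this kind to explain exponentially long transients in directed rings of neurons. Our intuition comes from these works. We also borrow the counting of sign changes from [11], multiscale arguments with sprinkling from percolation theory [6], and a symmetry argument from zero-temperature spin dynamics [13].

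## 2 Preliminaries

Put $\mu=M+1$ and $\kappa=\mu/\sqrt M\ge2$. All constants depend only on $M$ and the initial density. The constants $c$ and $C$ may change from line to line.

For $s\in\{H,T\}$, let $\bar s$ be the other strategy, and let $x_i^s$ be the probability that player $i$ plays $s$. Define
$$r_H=1,\qquad r_T=M,\qquad v_i=x_i^Hx_i^T,\qquad m_i=\sum_s x_i^sx_{i-1}^s.$$
Thus $m_i$ is the probability that player $i$ matches her predecessor. The dynamics reads
$$\dot x_i^s=v_i\,(r_sx_{i-1}^{\bar s}-r_{\bar s}x_{i-1}^s)=v_i\,(r_s-\mu x_{i-1}^s)=v_i\,(\mu x_{i-1}^{\bar s}-r_{\bar s}).\tag{1}$$
Summing payoffs gives the following.

**Observation 2.1.** *We have $SW=\frac\mu2(n-\sum_im_i)$. Hence $\frac1n(\sum_im_i-1)\le\mathrm{gap}\le\frac1n\sum_im_i$.*

Call a time *generic* if no $x_i$ equals $1/\mu$.

**Lemma 2.2.** *At generic times,*
$$\mu^{-2}\,\mathbf 1\{i\text{ is a defect}\}\le m_i\le\mathbf 1\{i\text{ is a defect}\}+\mu(v_i+v_{i-1}).$$
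*The number of defects on the ring is nonincreasing along generic times.*

*Proof.* The first inequality is immediate. For the second, if $x_i>1/\mu>x_{i-1}$, then $m_i\le(1-x_i)+x_{i-1}\le\mu(v_i+v_{i-1})$. The other case is symmetric.

The numbers $e_i=\ln(Mx_i/(1-x_i))$ have the signs of $x_i-1/\mu$. They satisfy $\dot e_i=-c_i(t)e_{i-1}$ with continuous $c_i>0$. This linear flow is a limit of products of shears $e_i\leftarrow e_i-\varepsilon e_{i-1}$ with $\varepsilon>0$, and we may perturb the $\varepsilon$'s so that no coordinate is ever zero. A shear that changes the sign of $e_i$ removes a defect at $i$ and creates at most one, at $i+1$. □

**Observation 2.3.** *From any pure profile, let a uniformly random defect switch strategy at each move. The optimum is reached in at most $n^2/2$ expected moves.*

*Proof.* A move advances a defect by one place, and two defects that meet annihilate. While at least two remain, the sum of the squared distances between consecutive defects grows by at least $2$ per move in expectation. This sum, taken to be $n^2$ at the optimum, never exceeds $n^2$. □

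**The infinite line.** We also consider (1) for $i\in\mathbb Z$, with independent initial strategies. Solutions on the ring are the $n$-periodic solutions of this system.

The line has two alternating pure profiles. Pattern $+$ has H at the even players, and pattern $-$ has H at the odd players. Let $X_i$ be the probability that player $i$ follows pattern $+$. Write
$$X_i=\Lambda(z_i),\qquad\Lambda(z)=\frac{e^z}{1+e^z},\qquad\omega_i=z_i(0),\qquad b_i(t)=\int_0^tX_i.$$
Then (1) becomes
$$z_i(t)=\omega_i+\mu b_{i-1}(t)-q_it,\tag{2}$$
where $q_i$ alternates between $M$ and $1$. This defines a smooth flow on $\ell^\infty(\mathbb Z)$. Shifting the players by one preserves the law of $x$ and exchanges the patterns. No argument below depends on which parity has $q_i=M$, so each applies to both patterns and at all positions.

Fix $B$ and $D$ so that the random $\omega_i$ lie in $[-B+1,B-1]$ and have densities at most $D$. Call data $\omega$ *admissible* if $\sup_i|\omega_i|\le B$. All data below are admissible. We write $\omega+h$ for the data with $h$ added to every coordinate.

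**Lemma 2.4.** *Let $K_{ik}(t)=\partial z_i(t)/\partial\omega_k$.*

*(a) Each $z_i(t)$ is nondecreasing in $\omega$. If two data agree on $[i-d,i]$ for an integer $d\ge2\mu t$, their values of $z_i(t)$ differ by at most $2B2^{-d}$.*

*(b) Suppose that $V_k\ge0$ and $\dot V_k\le\mu v_{k-1}V_{k-1}$ for all $k$, and that $V$ is bounded on $\{k\le i\}\times[0,t]$. Then $V_i(t)\le\sum_kK_{ik}(t)V_k(0)$.*

*(c) For a random start on the line or on an even ring, $\mathbb E[v_i(t)K_{ik}(t)]\le D$.*

*Proof.* We have $K_{ik}=0$ for $k>i$, $K_{ii}=1$, and $K_{ik}(t)=\int_0^t\mu v_{i-1}K_{i-1,k}$ for $k<i$. Hence $0\le K_{ik}\le(\mu t/4)^{i-k}/(i-k)!$, which gives (a). Iterating the integral form of the inequality for $V$ gives (b).

For (c), note that $v_iK_{ik}=\partial X_i/\partial\omega_k$ is nonnegative and has integral at most $1$ over $\omega_k$. On an even ring $\omega$ is $n$-periodic, and the same reasoning applies to the larger quantity $\sum_lv_iK_{i,k+ln}$. □

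## 3 Analysis

The analysis has three steps. Subsection 3.1 shows that on the line the density of defects is $O(1/\ln\ln t)$. Subsection 3.2 deduces that runs of length $\Theta(\ln\ln t)$ appear with constant probability, and shows that they survive for a long time. Subsection 3.3 uses these runs as walls that block information. The result is that a player's strategy at time $t$ is essentially determined by only $(\ln\ln t)^{O(1)}$ initial strategies. Subsection 3.4 returns to the ring. The more technical proofs are in the appendix.

### 3.1 Disappearance of defects

Define
$$A_i^s(t)=\int_0^tx_i^s,\qquad P_i^s(t)=\frac\mu{r_s}\int_0^tx_i^sx_{i-1}^s,\qquad S_i^s=-\ln(1-x_i^s)\ge0.$$
Integrating (1) gives two facts:
$$A_{i-1}^{\bar s}(t)\le\frac t{2\mu}\quad\Longrightarrow\quad\ln\frac{x_i^s(t)}{x_i^{\bar s}(t)}\le B-\frac t2,\tag{3}$$
$$S_i^s(t)-S_i^s(0)=r_s\big(A_i^s(t)-P_i^s(t)\big).\tag{4}$$

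The next two lemmas come from explicit functions $V$ to which Lemma 2.4(b) applies. The first says that an error of relative size $\delta$, however late it occurs, is offset by a shift of size $O(\delta)$ in the initial data.

**Lemma 3.1.** *There are constants $C_*,\delta_*>0$ such that, for all $0<\delta\le\delta_*$ and all $i,t,\zeta$,*
$$z_i(t;\omega)\ge\zeta-4\mu\delta(1+t)\quad\Longrightarrow\quad X_i(t;\omega+C_*\delta)\ge\Lambda(\zeta)-\tfrac\delta4e^{-t/4}.$$

The second says that a player rarely moves back toward a strategy on which she has matched her predecessor for a long time. The factor $\ln u$ is essential.

**Lemma 3.2.** *On the line or an even ring, for all $t>0$, both $s$, and all large $u$,*
$$\mathbb E\,v_0(t)\le\frac Ct,\qquad\mathbb E\Big[v_0(t)\,x_{-1}^{\bar s}(t)\,\mathbf 1\{P_0^s(t)\ge u\}\Big]\le\frac C{u\ln u}.$$

**Theorem 3.3.** *On the line or an even ring, $\mathbb E\,m_0(t)\le C/\ln\ln t$ for all large $t$.*

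*Proof.* Let $t_1$ be large and $t_2=t_1\ln t_1$. We first bound the total variation $Y=\int_{t_1}^{t_2}|\dot x_0|$.

By (4), $P_0^H+P_0^T\ge t+\ln v_0$. So while both $P_0^s$ are below $t_1/4$, we have $v_0\le e^{-t/2}$, and this part of $[t_1,t_2]$ contributes $O(1)$ to $Y$. Once some $P_0^s$ reaches $t_1/4$, it stays at least that large. The remaining variation is at most $1+2\int(\dot x_0^s)_+$, and $(\dot x_0^s)_+\le Mv_0x_{-1}^{\bar s}$. Lemma 3.2 gives
$$\mathbb EY\le C+\frac{Ct_2}{t_1\ln t_1}\le C.$$

Let $a=A_0^H/t$. By (3),
$$m_1\le e^{B-t/2}+\frac{2\mu}t\sum_sx_0^sA_0^{\bar s}\le e^{B-t/2}+2\mu\big(|x_0-a|+2v_0\big).$$
Since $t\dot a=x_0-a$, we have $\frac d{dt}|x_0-a|\le|\dot x_0|-|x_0-a|/t$ almost everywhere. Hence $\int_{t_1}^{t_2}|x_0-a|\,dt/t\le1+Y$, and therefore
$$\int_{t_1}^{t_2}\mathbb E\,m_1(t)\,\frac{dt}t\le C.$$

Each fixed time is almost surely generic. On a ring this holds because the flow is a diffeomorphism, and on the line because $z_i(t)-\omega_i$ is independent of $\omega_i$. Let $\rho(t)$ be the probability that a given player is a defect. By Lemma 2.2, $\rho$ is nonincreasing on rings. Letting $n\to\infty$ and using Lemma 2.4(a), it is also nonincreasing on the line.

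Since $\rho\le\mu^2\,\mathbb Em_1$, we obtain $\rho(t_2)\ln\ln t_1\le C$. Thus $\rho(t)\le C/\ln\ln t$. Finally, $\mathbb Em_0(t)\le\rho(t)+C/t$ by Lemmas 2.2 and 3.2. □

### 3.2 Persistence of long runs

In this subsection and the next we work on the line. Let $b_i^-=b_i$ and $b_i^+=t-b_i$, so that $b_i^\sigma(t)$ is the time player $i$ has spent violating pattern $\sigma$. We call $(j,L,u)$ a *$\sigma$-seed* if
$$b_i^\sigma(u)\le\frac u{4\mu}\qquad\text{for } j-L\le i\le j.$$
The seed is *strong* if this holds with $8\mu$ in place of $4\mu$. Put $\bar m(u)=\frac1u\int_0^u\mathbb Em_0$. By Theorem 3.3, $\bar m(u)=O(1/\ln\ln u)$.

**Lemma 3.4.** *Let $u$ be large.*

*(a) The probability that $(j,L,u)$ is a strong seed of neither sign is at most $C(L+1)\bar m(u)$.*

*(b) For each $\sigma$, it is a strong $\sigma$-seed with probability at least $\frac14\exp(-CL/\ln\ln u)$.*

*Proof.* Suppose that $\int_0^um_i\le u/(16\mu^2)$ for all $i$ in the block. For each $i$, choose $s$ with $x_i^s(u)\le1/2$. By (4), $A_i^s(u)\le P_i^s(u)+\ln2\le u/(8\mu)$. So $b_i^{\sigma_i}(u)\le u/(8\mu)$ for some sign $\sigma_i$. Since $m_i\ge|X_i-X_{i-1}|$, neighbors have the same sign. Markov's inequality now gives (a).

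If $L\le c\ln\ln u$, then $(j+1,L+1,u)$ is a strong seed of one particular sign with probability at least $1/4$. Its block contains those of $(j,L,u)$ and $(j+1,L,u)$. A shift by one exchanges the signs, so $(j,L,u)$ is a strong seed of each sign with probability at least $1/4$.

A longer block is covered by at most $1+CL/\ln\ln u$ such blocks. By Lemma 2.4(a), the corresponding events are all increasing or all decreasing in $\omega$. Harris's inequality [7] states that, under a product measure, the intersection of such events has probability at least the product of their probabilities. This gives (b). □

A seed grows into a wall that moves forward by one player each time $t$ is multiplied by $\kappa$. The wall lasts for exponentially many steps, whatever the other players do. Put $\gamma=1+\frac1{4M}$.

**Lemma 3.5.** *Let $u$ be large, and let $(j,L,u)$ be a $(-)$-seed.*

*(a) For $1\le l\le L$, we have $\int_u^{u\gamma^l}X_{j-L+l}\le2e^{-u/(4M)}$.*

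*(b) If $u\gamma^L=2\sqrt M\kappa^N$, then $b_{j+l}(\kappa^{N+l})\le C\gamma^{-L}\kappa^{N+l}$ for $0\le l\le c\gamma^L$.*

We now fix a sequence of stages, depending on a large integer $R$. Let
$$N_k=R^{2^{k-1}}\quad(k\ge1),\qquad L_k=\lceil6\log_\gamma N_{k+1}\rceil,\qquad u_k=2\sqrt M\kappa^{N_k}\gamma^{-L_k}\quad(k\ge0),$$
where $N_0$ is the least integer for which $u_0\ge\ln^2R$. Then $N_0,L_0=O(\ln R)$ and $u_0\le\kappa\ln^2R$. For $k\ge1$, both $L_k$ and $\ln\ln u_k$ are $\Theta(2^k\ln R)$.

A *stage-$k$ seed at $\xi\in\mathbb Z$* is a seed $(\xi+N_k,L_k,u_k)$. By Lemma 3.4, a strong one of a given sign has probability at least $R^{-1/10}$ when $k=0$. When $k\ge1$, it has probability at least $3p$, for a constant $p>0$ independent of $k$ and $R$. By Lemma 3.5, a stage-$k$ $\sigma$-seed at $\xi$ implies
$$b_i^\sigma(\kappa^{i-\xi})\le CN_{k+1}^{-6}\,\kappa^{i-\xi}\qquad\text{for }N_k\le i-\xi\le3N_{k+1}.\tag{5}$$

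### 3.3 Locality

Think of $i-\log_\kappa t$ as the position of player $i$ at time $t$. In this frame the walls stand still. They leak a little information, but Lemma 3.1 lets us pay for all the leakage with one small shift of the data. Put $d=\lceil\ln^3R\rceil$ and $\delta_i=(R+|i|)^{-5}$.

**Lemma 3.6.** *Let $R$ be large and $J\ge0$, and take integers*
$$-R\le\xi_0\le\dots\le\xi_J\le-d,\qquad d\le\eta_J\le\dots\le\eta_0\le R.$$
*Suppose that the solution from $\omega$ has stage-$k$ $(-)$-seeds at $\xi_k$ and $\eta_k$ for every $k\le J$. Let $\omega'$ agree with $\omega$ on $[\xi_0-2d,\eta_0+2d]$, and let $\tilde X,\tilde b$ refer to the solution from $\omega'+R^{-3}$. Then*
$$\tilde X_i(t)\ge X_i(t)-\delta_i,\qquad\tilde b_i(t)\ge b_i(t)-2\delta_i(1+t)$$
*whenever $0\le i\le2N_{J+1}$ and $\xi_J+1\le i-\log_\kappa t\le\eta_J$.*

For an interval $W$, let $\underline X^W$ and $\overline X^W$ be the solutions whose data equal $\omega$ on $W$ and equal $-B+1$ and $B-1$, respectively, elsewhere. They bracket every solution whose data lie in $[-B+1,B-1]$ and agree with $\omega$ on $W$.

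**Theorem 3.7.** *There is $c_0\in(0,1]$ with the following property. Let $R$ be large and $1\le t\le\exp(\exp(R^{c_0}))$. Let $W$ be the interval of radius $R$ centered at $i-\lfloor\log_\kappa t\rfloor$. Then*
$$\mathbb E\big[\overline X_i^W(t)-\underline X_i^W(t)\big]\le1/R.$$

*Proof.* If $\psi$ is a nondecreasing $[0,1]$-valued function of the coordinates in a finite interval $I$, shifting one coordinate at a time gives
$$\mathbb E\psi(\omega+h)\le\mathbb E\psi(\omega)+D|I|h.\tag{6}$$

A *certificate* of radius $r$ for a stage-$k$ $\sigma$-seed at $\xi$ is an event that implies this seed and depends only on the data in $[\xi-r,\xi+r]$.

At stage $0$ there are certificates of radius $2d$ and probability at least $p_0=R^{-1/10}$. To construct one, set the data outside the window to zero, and require the seed inequalities with right side $3u_0/(16\mu)$. By Lemma 2.4(a), this event follows from a strong seed and implies a seed.

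We claim that there is a constant $\Gamma\ge2$ such that every stage $k\ge1$ with $\Gamma^{k-1}\le\sqrt R$ has certificates of radius $\Gamma^kR^{1/4}$ and probability at least $p_k=p$.

*Building walls.* Suppose that the claim holds up to stage $J\ge0$, where $\Gamma^J\le\sqrt R$. Let $1\le\theta\le2\ln R$. Start with the core interval of radius $2^JR^{1/4}$ about $0$. On each side, for $k=J,J-1,\dots,0$ in outward order, place a group of $\lceil(\theta+J-k)/p_k\rceil$ disjoint windows for stage-$k$ $(-)$-certificates. Add a margin of $2d$, and call the resulting interval $I$.

The stage-$0$ windows have total length at most $R^{1/4}$, and $\sum_{k\le J}(\theta+J-k)\Gamma^{k-J}\le4\theta$. Hence $I$ has radius at most
$$C_1\theta\,\Gamma^JR^{1/4}\le R,$$
where $C_1$ does not depend on $\Gamma$. By independence, every group contains a certificate that occurs, except with probability at most $2\sum_{k\le J}e^{-\theta-J+k}\le4e^{-\theta}$.

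When this happens, apply Lemma 3.6 with $\omega'=\omega$ on $I$ and $\omega'=-B+1-R^{-3}$ elsewhere. Its conclusion holds whenever $0\le i\le2N_{J+1}$ and $i-\log_\kappa t$ lies in the core. Here $\tilde X$ is exactly $\underline X^I$ evaluated at $\omega+R^{-3}$.

*The induction step.* Take $\theta=\ln(4/p)$ and $\Gamma=\max\{2,C_1\theta\}$. A stage-$(J+1)$ seed at $0$ involves players $0\le i\le N_{J+1}$ with $|i-\log_\kappa u_{J+1}|=O(2^J\ln R)$, so their positions lie in the core.

With probability at least $3p-p$, the walls are present and $X$ has a strong $(+)$-seed there. Then $\tilde X$ has a $(+)$-seed there. By (6), $\underline X^I$ has one with probability at least $2p-3DR^{-2}\ge p$. This last event is the required certificate. The same argument applies to both signs and all positions, which proves the claim.

*Conclusion.* Take the largest $J$ with $\Gamma^J\le\sqrt R$, and build the walls with $\theta=2\ln R$. Let $c_0=1/(2\log_2\Gamma)$. Then $2^J\ge R^{c_0}/2$, so $N_{J+1}\ge\exp(R^{c_0})\ge\ln t$.

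By translation we may assume that $i=\lfloor\log_\kappa t\rfloor$. Then $0\le i\le2N_{J+1}$ and $I\subseteq W$. Lemma 3.6 and (6) give
$$\mathbb E\underline X_i^W(t)\ge\mathbb E\underline X_i^I(t)\ge\mathbb EX_i(t)-R^{-5}-4R^{-2}-3DR^{-2}.$$
The symmetric bound for $\overline X^W$ completes the proof. □

### 3.4 Back to the ring

*Proof of Theorem 1.1.* Let $c=c_0/3$ and $R=\lceil(\ln\ln t)^{1/c_0}\rceil\le\lceil n^{1/3}\rceil$. Choosing $t_0$ large makes $R$ and $n$ large. Unroll the ring onto the line. For either parity of $n$, its data on any $n$ consecutive players have the same law as on the line.

(a) The windows of Theorem 3.7 for players $i$ and $i-1$ lie in an interval of at most $n$ players. Couple the ring and the line so that their data agree there. Both solutions lie between the same bracketing solutions, so their values of $\mathbb Em_i(t)$ differ by at most $2/R\le2/\ln\ln t$. Now apply Theorem 3.3 and Observation 2.1.

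(b) On the line, $|x_0+x_{-1}-1|\le m_0$, so $\mathbb Ex_0(t)\to1/2$. Also $\mathbb Ev_0(t)\to0$. Thus $x_0(t)$ converges in law to a fair bit. For even $i$ we have $X_i=x_i$, so by Theorem 3.7 each of the events
$$\{\underline X_i^W(t)>1/\mu\},\qquad\{\overline X_i^W(t)<1/\mu\}$$
has probability at least $1/3$.

Let $Q=\lfloor n/(4R+4)\rfloor$, and consider the players $i_l=l(2R+2)$ for $0\le l<2Q$. Their windows are disjoint and lie within $n$ consecutive players. Group them into $Q$ consecutive pairs. Independently for each pair, with probability at least $1/9$, the first event holds for the first player and the second event for the second.

In that case the two players are on opposite sides of $1/\mu$ in the ring, at even distance. So there is a defect between them. By Hoeffding's inequality there are at least $Q/18$ defects at time $t$, except with probability $e^{-Q/162}\le e^{-\sqrt n}$.

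By Lemma 2.2, there were at least as many defects at every earlier generic time. Such times are dense, because the solution is analytic. Observation 2.1 and continuity give, for all $t'\le t$,
$$\mathrm{gap}(t')\ge\frac1n\Big(\frac Q{18\mu^2}-1\Big)\ge\frac1{CR}\ge(\ln\ln t)^{-C}.\qquad\square$$

*Proof of Theorem 1.2.* Part (a) follows from Theorem 3.3, Observation 2.1, Lemma 2.2 and a union bound.

For (b), suppose that the improved bound holds. Letting $n\to\infty$ gives $\bar m(u)=O((\ln\ln u)^{-1-\varepsilon})$ on the line. Fix a large $R$. By Lemma 3.4(a), the probability that there is no stage-$k$ seed at $\xi$ is $O(2^{-\varepsilon k})$. So almost surely each $\xi$ has a seed at all large stages.

By (5) with $i-\xi=N_{k+1}$, seeds of consecutive stages at $\xi$ have the same sign. Seeds of the same stage at $\xi$ and $\xi+1$ share a player, so they also have the same sign. Hence there is one limiting sign, common to all $\xi$. It is invariant under a shift by two players, so it is almost surely constant by ergodicity. But a shift by one player reverses it and preserves the law, a contradiction. □

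## 4 Conclusions

On a long ring, the replicator dynamics beats the mixed equilibrium in bounded time, but it needs doubly exponential time to approach the optimum. Best-response dynamics gets there in quadratically many moves. Two dynamics that favor the same outcome can therefore give different welfare on every feasible time scale.

Some questions remain open. The exponents in Theorem 1.1(a) and (b) do not match. We expect that the gap has order exactly $1/\ln\ln t$, and Theorem 1.2(b) is a partial result in that direction. For odd $n$, we prove nothing about times beyond $\exp(\exp(n^c))$. We have also not treated discrete-time multiplicative weights.

## A Omitted proofs

### A.1 Disappearance of defects

We begin with inequalities between the histories of neighboring players.

**Lemma A.1.** *There is a constant $C_0$ such that, at all times,*
$$P_i^s\le A_i^s+C_0,\qquad r_{\bar s}A_i^s\le\mu A_{i-1}^{\bar s}+C_0,\qquad r_{\bar s}P_i^s\le\mu P_{i-1}^{\bar s}+C_0.$$

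*Proof.* The first inequality follows from (4). The second follows by integrating
$$\dot S_i^s=x_i^s(\mu x_{i-1}^{\bar s}-r_{\bar s})\le\mu x_{i-1}^{\bar s}-r_{\bar s}x_i^s.$$

For the third, fix $t$, and put $\zeta=S_{i-1}^{\bar s}(t)/r_{\bar s}$ and $t_1=\max\{0,t-\zeta\}$. Since $\dot S_{i-1}^{\bar s}\le r_{\bar s}$, we have $t-t_1\ge\zeta-C$, and $S_{i-1}^{\bar s}(t')\ge t'-t_1$ for $t'\in[t_1,t]$. As $x_{i-1}^s=\exp(-S_{i-1}^{\bar s})$, it follows that $\int_{t_1}^tx_{i-1}^s\le1$.

Therefore $P_i^s(t)\le P_i^s(t_1)+\mu$. Using (4), we also get
$$A_{i-1}^{\bar s}(t_1)\le A_{i-1}^{\bar s}(t)-\zeta+C\le P_{i-1}^{\bar s}(t)+C.$$
The first two inequalities give $r_{\bar s}P_i^s(t_1)\le\mu A_{i-1}^{\bar s}(t_1)+C$. Combining these three estimates proves the claim. □

**Lemma A.2.** *Suppose that nonnegative functions $F_i^s,\nu_i^s$ satisfy, for all $i$ and $s$,*
$$\dot F_i^s\le\nu_i^sx_{i-1}^{\bar s},\qquad r_s(F_i^s-F_i^{\bar s})+\nu_i^H+\nu_i^T\le\mu F_{i-1}^{\bar s}.$$
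*Then $V_i=\sum_sx_{i-1}^sF_i^s$ satisfies $\dot V_i\le\mu v_{i-1}V_{i-1}$.*

*Proof.* By (1),
$$\dot V_i\le v_{i-1}\sum_sx_{i-2}^{\bar s}\Big[r_s(F_i^s-F_i^{\bar s})+\nu_i^H+\nu_i^T\Big]\le\mu v_{i-1}\sum_sx_{i-2}^{\bar s}F_{i-1}^{\bar s}.\qquad\square$$

*Proof of Lemma 3.1.* By Lemma A.1, the choice $F_i^s=A_{i-1}^{\bar s}+C_0+2$ and $\nu_i^s=1$ satisfies Lemma A.2. Lemma 2.4(b) then gives
$$\frac{\partial}{\partial h}z_i(t;\omega+h)=\sum_kK_{ik}(t)\ge1+\frac{\min_sA_{i-1}^s(t)}{C_0+2}.$$
So this derivative is always at least $1$. By (3), it is at least $ct$ whenever $|z_i|<t/2-B$.

We may assume that $z_i(t;\omega+C_*\delta)<\zeta$. Then for $0\le h\le C_*\delta$, the value $z_i(t;\omega+h)$ stays in the interval $Z=[\zeta-4\mu\delta(1+t),\zeta]$. For some such $h$, its derivative is less than $4\mu(1+t)/C_*$.

If $C_*$ is large, this forces $t$ to be large, and it forces $|z_i|\ge t/2-B$ at that $h$. If $\delta_*$ is small, then $|z|\ge t/3$ throughout $Z$. Hence $\Lambda$ varies on $Z$ by at most $4\mu\delta(1+t)e^{-t/3}\le\frac\delta4e^{-t/4}$. □

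*Proof of Lemma 3.2.* Let $\Phi(w)=(w/(1+w))^2$ for $w>0$. This function is increasing and satisfies
$$\Phi(2w)\le4\Phi(w),\qquad\Phi'(w)\le\frac{2\Phi(w)}w,\qquad\Phi'(w')\ge\tfrac14\Phi'(w)\quad(w\le w'\le2w).$$
Put $a_0=M(C_0+4\mu)$ and $\lambda_i^s=\kappa^i\sqrt{r_s}$, so that $r_{\bar s}\lambda_i^s=\mu\lambda_{i-1}^{\bar s}$. For $a\ge0$, define
$$\varphi_i^s(a)=\lambda_i^s\,\Phi\big((a+a_0)/\lambda_i^s\big).$$
Since $a_0\ge4\mu$, we have $\mu(\varphi_i^s)'\le\varphi_i^s/2$.

Let $Y$ stand for either $A$ or $P$. Lemma A.1 and $\mu/r_{\bar s}\ge1+1/M$ give $\frac\mu{r_{\bar s}}(Y_{i-1}^{\bar s}+a_0)\ge Y_i^s+a_0+4\mu$. Hence
$$\mu\varphi_{i-1}^{\bar s}(Y_{i-1}^{\bar s})\ge r_{\bar s}\varphi_i^s(Y_i^s+4\mu)\ge r_{\bar s}\varphi_i^s(Y_i^s)+\mu(\varphi_i^s)'(Y_i^s).\tag{7}$$

Now define
$$f_i^s=\varphi_{i-1}^{\bar s}(A_{i-1}^{\bar s}),\qquad g_i^s=\varphi_i^{\bar s}(P_i^{\bar s}).$$
Let $e$ stand for either $f$ or $g$, and let $\nu_i^s(e)$ be $\mu$ times the corresponding value of $\varphi'$. Then $\dot e_i^s\le\nu_i^s(e)x_{i-1}^{\bar s}$. By (7), $r_se_i^s+\nu_i^s(e)\le\mu e_{i-1}^{\bar s}$. Also $\nu_i^{\bar s}(e)\le e_i^{\bar s}/2$. Therefore
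$$r_s(e_i^s-e_i^{\bar s})+\nu_i^H(e)+\nu_i^T(e)\le\mu e_{i-1}^{\bar s}-\tfrac12e_i^{\bar s}.\tag{8}$$

The slack in (8) for $f$ pays for a growing weight on $g$. Set
$$F_i^s=f_i^s+\frac{|i|}{8\mu}\,g_i^s,$$
and combine the $\nu$'s with the same weights. By (8) and $|i|\le|i-1|+1$,
$$r_s(F_i^s-F_i^{\bar s})+\nu_i^H+\nu_i^T\le\mu F_{i-1}^{\bar s}+\tfrac18g_{i-1}^{\bar s}-\tfrac12f_i^{\bar s}.$$
By Lemma A.1,
$$g_{i-1}^{\bar s}=\varphi_{i-1}^s(P_{i-1}^s)\le\varphi_{i-1}^s(A_{i-1}^s+C_0)\le4f_i^{\bar s}.$$
So Lemma A.2 applies.

The resulting $V$ satisfies $V_k(t)\le C(1+|k|)\kappa^k$ at all times, and $V_k(0)\le C(1+|k|)\kappa^{-|k|}$. Parts (b) and (c) of Lemma 2.4 give, for all $i$ and $t$,
$$\mathbb E[v_i(t)V_i(t)]\le CD\sum_k(1+|k|)\kappa^{-|k|}\le C.\tag{9}$$

Given a large $u$, choose the largest $i$ with $\kappa^i\sqrt M\le u$. If $P_i^s\ge u$, then $g_i^{\bar s}\ge\kappa^i/4$, so $V_i\ge c\,x_{i-1}^{\bar s}\,u\ln u$. The law of $x$ is invariant under shifts, so (9) gives the second bound of the lemma.

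For the first bound, take $u=t/(2\mu)$ with $t$ large. If $\min_sA_{i-1}^s\ge u$, then $V_i\ge\min_sf_i^s\ge ct$. Otherwise $v_i\le e^{B-t/2}$ by (3). So (9) gives $\mathbb Ev_i(t)\le C/t$. □

### A.2 Persistence and locality

*Proof of Lemma 3.5.* Suppose that $b_{i-1}(t)\le\alpha+(t-\beta)_+$ for all $t\ge0$. By (2),
$$z_i(t)\le\max\{q_i(\alpha'-t),\,(\mu-q_i)(t-\beta')\},\qquad\alpha'=\frac{\mu\alpha+B}{q_i},\quad\beta'=\frac{\mu\beta-\mu\alpha-B}{\mu-q_i}.$$
Both $q_i$ and $\mu-q_i$ lie in $\{1,M\}$. So for all $t\ge0$,
$$X_i(t)\le e^{\alpha'-t}+e^{t-\beta'},\qquad b_i(t)\le\alpha'+2+(t-\beta')_+.\tag{10}$$

(a) Let $\alpha=u/(4\mu)+2$. We show by induction that $b_{j-L+l}(t)\le\alpha+(t-u\gamma^l)_+$ for $0\le l\le L$. The case $l=0$ follows from the seed condition.

For the step, take $\beta=u\gamma^{l-1}$. Since $\mu\alpha+B\le u/2$, we have $\alpha'\le u/2$ and
$$\beta'\ge\frac{(\mu-1/2)\beta}M\ge u\gamma^l+\frac u{4M}.$$
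Integrating the first bound of (10) over $[u,u\gamma^l]$ gives the inequality in (a). Together with the seed condition for player $j-L+l$, it completes the step.

(b) By the induction in (a), player $j$ satisfies our hypothesis with $\alpha_0=u$ and $\beta_0=u\gamma^L$. Iterating the second bound of (10) gives pairs $(\alpha_l,\beta_l)$ for the players $j+l$.

Any product of $l$ consecutive factors $\mu/q_i$ lies between $\kappa^l/\sqrt M$ and $\kappa^l\sqrt M$. The same holds for the factors $\mu/(\mu-q_i)$. Solving the two linear recursions gives
$$\alpha_l\le C\kappa^lu\le C\gamma^{-L}\kappa^{N+l},\qquad\beta_l\ge\kappa^l\Big(\frac{u\gamma^L}{\sqrt M}-Clu\Big)\ge\kappa^{N+l}\big(2-Cl\gamma^{-L}\big).$$
For $l\le c\gamma^L$ we have $\beta_l\ge\kappa^{N+l}$, and so $b_{j+l}(\kappa^{N+l})\le\alpha_l$. □

*Proof of Lemma 3.6.* We compare the solutions one player at a time, on the time intervals $[\alpha_i,\beta_i]$ between the walls. Let $i_0=\xi_0+N_0-L_0$. For $i_0\le i\le2N_{J+1}$, let $k(i)$ be the least $k\ge0$ with $i\le2N_{k+1}$. Define
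$$\alpha_i=\begin{cases}0,&i<\eta_0+N_0,\\ \kappa^{i-\eta_{k(i)}},&\text{otherwise,}\end{cases}\qquad\beta_i=\begin{cases}u_0\gamma^{i-i_0},&i\le\xi_0+N_0,\\ \kappa^{i-\xi_{k(i)}},&\text{otherwise.}\end{cases}$$
Then $\alpha_{i-1}\le\alpha_i$ and $\beta_i\le\kappa\beta_{i-1}$. In both cases marked "otherwise", $i$ is in the range of (5) for stage $k=k(i)$, and $CN_{k+1}^{-6}\le\delta_i/\kappa$. For $i>i_0$ we obtain three facts.

1. We have $b_i(\alpha_{i-1})\le b_i(\alpha_i)\le\delta_i\alpha_i$, by (5).
2. If $\beta_i>\beta_{i-1}$, then $\int_{\beta_{i-1}}^{\beta_i}X_i\le\delta_i\beta_{i-1}$. For $i\le\xi_0+N_0$, this follows from Lemma 3.5(a) and $u_0\ge\ln^2R$. For larger $i$, it follows from (5).
3. We have $|\omega_i-\omega_i'|\le\delta_i\alpha_{i-1}$. The left side vanishes unless $l=i-\eta_0>2d$, and in that case $\delta_i\alpha_{i-1}\ge(2R+l)^{-5}2^{l-1}\ge2B$.

Let a superscript $h$ denote the solution from $\omega'+h$. Put $h_i=C_*\sum_{i_0<l\le i}\delta_l$, which is at most $R^{-3}$. We claim that
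$$b_i^{h_i}(t)\ge b_i(t)-2\delta_i(1+t)\qquad\text{for }t\in[\alpha_i,\beta_i].\tag{11}$$
For $i=i_0$ this follows from Lemma 2.4(a), because the data agree on $[i_0-d,i_0]$ and $d\ge2\mu u_0$.

Assume (11) for $i-1$. By (2), fact 3 and $\delta_{i-1}\le\frac32\delta_i$,
$$z_i^{h_{i-1}}(t)\ge z_i(t)-4\mu\delta_i(1+t)\qquad\text{for }t\in[\alpha_{i-1},\beta_{i-1}].$$
Lemma 3.1 then gives
$$X_i^{h_i}(t)\ge X_i(t)-\tfrac{\delta_i}4e^{-t/4}\qquad\text{for }t\in[\alpha_{i-1},\beta_{i-1}].\tag{12}$$

Now let $t\in[\alpha_i,\beta_i]$, and integrate $X_i-X_i^{h_i}$ over $[0,t]$. Times before $\alpha_{i-1}$ contribute at most $\delta_it$, by fact 1. Times in $[\alpha_{i-1},\beta_{i-1}]$ contribute at most $\delta_i$, by (12). Times after $\beta_{i-1}$, if there are any, contribute at most $\delta_it$, by fact 2. This proves (11).

Finally, take $i$ and $t$ as in the lemma. Then $i-1>\xi_0+N_0$ and $\kappa^{i-\eta_J}\le t\le\kappa^{i-1-\xi_J}$. So $t$ lies in both $[\alpha_{i-1},\beta_{i-1}]$ and $[\alpha_i,\beta_i]$. The lemma follows from (11), (12) and monotonicity in $h$. □
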